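# Globally optimal driving strategies for a fleet of trains on level track with inequality separation constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek the signal times and driving strategies that use least tractive energy for a fleet of safely separated trains on level track. Howlett, Pudney and Albrecht replaced the separation inequalities by equalities and obtained locally optimal schedules. We keep the inequalities and prove global results, for any strictly convex resistive power with positive resistance at rest and any non-increasing traction limit. First, a schedule that satisfies the first-order conditions is the unique global optimum, provided each stretch where a train's marginal value of time has an interior local minimum is long enough in an explicit sense. Some such proviso is needed. Second, the energy used by a train is convex in its section times if every section not adjacent to a stop is long enough to coast from line speed to rest and regain line speed. This length is sharp wherever line speed is attainable. Third, the separation problem is equivalent to a convex programme if the spacing condition holds for all trains except the first and last. For two trains the signals may therefore be placed arbitrarily. Finally, if the condition holds for every train and the timetable has some slack, we find an $\epsilon$-optimal schedule using a number of linear programmes and fixed-size calculations that is polynomial in the size of the problem and $\log(1/\epsilon)$.

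## 1 Introduction

When $m$ trains follow one another past $n+1$ fixed signals, safe separation imposes $(m-1)(n-1)$ inequalities on the signal times. Howlett, Pudney and Albrecht [1] regard the resulting minimum-energy problem as intractable, because any subset of the inequalities might be active. They solve the problem in which the active constraints are specified in advance. For realistic driving strategies they find a formula for the cost gradient, argue that the cost is locally convex, and obtain a local optimum.

We ask when such an optimum is global, when the cost is globally convex, and when the search over active sets can be avoided. Sections 1.1 to 1.4 set up the problem and Section 1.5 states the answers.

### 1.1 The equations of motion

The track is level, with signals at $x_0<\cdots<x_n$. Section $j$ is $[x_{j-1},x_j]$. Each train has its own scheduled stops, which are at signals and include $x_0$ and $x_n$. A *run* is the journey between consecutive stops. A section is *inner* for a train if neither end is one of its stops.

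Each train has a resistance $r$, a traction limit $H$, a braking limit $K$ and a line speed $\bar V$. We assume that

- $r\in C^1[0,\infty)$, $r(0)>0$, and $\varphi(v)=vr(v)$ is strictly convex;
- $H$ and $K$ are positive and Lipschitz on $[0,\infty)$, $H$ is non-increasing, and $H(\bar V)>r(\bar V)$.

Then $r$ and $\psi(v)=v^2r'(v)$ are strictly increasing. This is the model of [1], with a line speed, $r(0)>0$ and mild regularity added.

A *profile* is a function $v$ with values in $[0,\bar V]$ that vanishes at the stops, such that $v^2$ is Lipschitz and
$$u=(v^2/2)'+r(v)\in[-K(v),H(v)]\quad\text{a.e.}$$
Its energy and its section times are
$$E(v)=\int u_+\,dx=\int [r(v)+u_-]\,dx,\qquad T_j(v)=\int_{x_{j-1}}^{x_j}\frac{dx}{v}.\tag{1}$$
A profile *realizes* a vector $\tau$ if, for each $j$, either $T_j(v)=\tau_j$, or $T_j(v)<\tau_j$ and $v$ vanishes at a point of section $j$, where the train stands for the remaining time. Let $F(\tau)$ be the least energy of a profile that realizes $\tau$, with $F(\tau)=\infty$ if there is none.

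The distances needed to accelerate from rest to speed $s$, and to coast or brake from $s$ to rest, are
$$A(s)=\int_0^s\frac{v\,dv}{H-r},\qquad C(s)=\int_0^s\frac{v\,dv}{r},\qquad B(s)=\int_0^s\frac{v\,dv}{K+r}.$$
Put $d(s,s')=A(s')-A(s)$ if $s\le s'$, and $d(s,s')=C(s)-C(s')$ if $s\ge s'$. The critical length is
$$\Lambda=C(\bar V)+A(\bar V).$$
A train satisfies the *spacing condition* if each of its inner sections has length at least $\Lambda$. A line with no speed limit is modelled by choosing $\bar V$ with $A(\bar V)>x_n-x_0$.

### 1.2 The train separation problem

Let $h_{i,j}$ be the time at which train $\mathfrak T_i$ passes or leaves $x_j$, and let $\sigma_{i,j}$ be its given stopping time there, with $\sigma_{i,n}=0$. The section times are $\tau_{i,j}(h)=h_{i,j}-h_{i,j-1}-\sigma_{i,j}$. The trains need not be identical, and $m,n\ge2$.

**Problem 1.** Given a set $\mathcal H$ of schedules, minimize $J(h)=\sum_iF_i(\tau_i(h))$ over $h\in\mathcal H$. □

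The main example is the polyhedron $\mathcal H_{\rm sep}$, in which $h_{i,0}$ and $h_{i,n}$ are given, $\tau(h)\ge0$, and
$$h_{i,j+1}+\delta_i\le h_{i+1,j-1}\qquad(1\le i<m,\ 1\le j<n)\tag{2}$$
for given buffer times $\delta_i\ge0$. This is Problem 2 of [1], which is left unsolved there. The equality problem of [1] and periodic timetables correspond to other polyhedra.

### 1.3 The strategies of optimal type

Give one train a *price* $\mu_j>0$ for each second spent on section $j$, and regard $\mu$ as a step function of position. The *priced cost* is
$$P_\mu(v)=E(v)+\sum_j\mu_jT_j(v).$$
Define the driving speeds by $\psi(V_j)=\min\{\mu_j,\psi(\bar V)\}$. Put $V(x)=V_j$ in the interior of section $j$, and $V=0$ at stops.

A *phase* is a maximal interval of power ($u=H$), speedhold ($v$ constant), coast ($u=0$) or brake ($u=-K$). A profile is a *strategy of optimal type for $\mu$* if the following hold on each run, written as $[0,X]$.

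1. The speed is positive on $(0,X)$ and there are finitely many phases. The first is power and the last two are coast and brake. The only braking is on the last phase $[b,X]$.
2. On each speedhold phase $v=V$.
3. For $0<x\le b$ put
$$c(x)=\int_x^b\mu\,(1/v)'\,d\xi,\qquad \Gamma(x)=r(v(x))-c(x).\tag{3}$$
Then $\Gamma\ge0$, and $\Gamma=0$ at every change of phase in $(0,b)$.

We shall use repeatedly that
$$c'=-\mu\,(1/v)',\qquad \Gamma'=[\psi(v)-\mu]\,v'/v^2.\tag{4}$$
In particular $\Gamma=0$ throughout each speedhold phase.

**Remark 1.** The optimal strategies described in [1, Section 1.4] satisfy this definition. On a section with a speedhold phase take $\mu_j=\psi(V_j)$ and $c=\varphi'(V_j)-\mu_j/v$. Then $v\Gamma$ is the gap between $\varphi$ and its tangent at $V_j$. Continuity of $c$ gives the signal speeds of [1], and $c(b)=0$ gives the braking speed. On a final section with no speedhold, maximum speed $W$ and braking speed $U\ge\psi(W)/\varphi'(W)$, take $\mu_j=\varphi(W)U/(W-U)$ and $c=\mu_j(1/U-1/v)$. Then $vc$ is a line through $(W,\varphi(W))$ with slope at least $\varphi'(W)$, so again $\Gamma\ge0$. □

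### 1.4 Valleys and anchors

A *valley* is a maximal block of consecutive sections of equal price that has a neighbour of higher price on each side, within the same run. A point $q$ in the interior of a section is an *anchor* if
$$d(V(x),V(q))\le q-x\ \ (x<q),\qquad d(V(q),V(x))\le x-q\ \ (x>q)\tag{5}$$
for all points $x$ of the run at which $V$ is defined. Thus there is room to change between $V(q)$ and every other driving speed without braking.

The prices are *anchored* if every valley contains an anchor. Prices that are monotone on each run, or that rise and then fall, are anchored for any placement of the signals.

### 1.5 The main theoretical results

**Theorem 1 (global optimality).**

(a) *If $\mu>0$ is anchored, there is exactly one strategy $v$ of optimal type for $\mu$. It is the unique minimizer of $P_\mu$ over all profiles. Hence $F(\tau)\ge E(v)-\mu\cdot(\tau-T(v))$ for every $\tau$.*

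(b) *Let $h^*\in\mathcal H$ satisfy $\tau_i(h^*)=T(v_i)$ for each $i$, where $v_i$ is of optimal type for anchored prices $\mu_i>0$. Suppose that*
$$\mu\cdot\tau(h)\le\mu\cdot\tau(h^*)\quad\text{for all }h\in\mathcal H.\tag{6}$$
*Then $h^*$ is a global solution of Problem 1, and every solution has the same section times and profiles.*

For $\mathcal H_{\rm sep}$, linear programming duality shows that (6) holds exactly when
$$\mu_{i,j}-\mu_{i,j+1}=\nu_{i,j-1}-\nu_{i-1,j+1}\qquad(1\le i\le m,\ 1\le j<n)\tag{7}$$
for some multipliers $\nu_{i,j}\ge0$ that vanish unless constraint $(i,j)$ of (2) exists and is active. Prices therefore change only at active constraints, and a valley may contain many short sections. For the equality problem, (6) is the equation $\nabla J=0$ of [1].

**Theorem 2 (the threshold for convexity).** *If a train satisfies the spacing condition, then $F:\mathbb R^n\to[0,\infty]$ is convex and non-increasing in each variable. Conversely, if the fastest profile passes both ends of an inner section at speed $\bar V$, and that section is shorter than $\Lambda$, then $F$ is not convex.*

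Let $F^{\rm lead}(\tau)$ be the least energy of a profile with $\sum_{k\le j}T_k\le\sum_{k\le j}\tau_k$ for all $j$. Define $F^{\rm last}$ in the same way, using sums over $k\ge j$.

**Theorem 3 (an exact convex programme).** *Suppose that $\mathfrak T_2,\ldots,\mathfrak T_{m-1}$ satisfy the spacing condition. For $m=2$ this assumes nothing. Then*
$$F_1^{\rm lead}(\tau_1(h))+\sum_{1<i<m}F_i(\tau_i(h))+F_m^{\rm last}(\tau_m(h))\tag{8}$$
*is convex in $h$ and has the same minimum over $\mathcal H_{\rm sep}$ as $J$. Each minimizer of finite cost yields a solution of Problem 1.*

A *one-signal calculation* finds the minimum of the priced cost between two points at which the speed is known and between which there is at most one signal. Its size does not depend on $m$ or $n$. We count these calculations, linear programmes and real arithmetic as exact.

**Theorem 4 (computation).** *Suppose that every train satisfies the spacing condition and that $\mathcal H$ is a bounded polyhedron. Suppose that in some $h^\circ\in\mathcal H$ every section time exceeds that of the fastest profile by at least $\rho>0$. Let $\bar T$ bound the absolute section times on $\mathcal H$, and put*
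$$N=mn,\qquad \bar E=(x_n-x_0)\sum_iH_i(0),\qquad \kappa=\frac{N\bar E\bar T}{\rho\epsilon},\qquad 0<\epsilon\le\bar E.$$

(a) *A schedule $h\in\mathcal H$ with $J(h)\le\min_{\mathcal H}J+\epsilon$ can be found by $O(N^2\log\kappa)$ iterations and one final linear programme. Each iteration uses one linear programme over $\mathcal H$, at most $N$ one-signal calculations and $O(N^2)$ arithmetic operations.*

(b) *If every section is longer than $\Lambda$ for every train, then the conditions of Theorem 1(b) are also necessary for optimality.*

## 2 Structure of the paper

Sections 3 and 4 relate these results to earlier work. Section 5 shows that minimizers of the priced cost are of optimal type. Section 6 proves uniqueness and Theorem 1. Section 7 proves Theorems 2 and 3, and Section 8 proves Theorem 4. Section 9 returns to the Glasgow to Edinburgh service studied in [1]. The Appendix contains a general criterion for convexity.

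## 3 Previous work

For one train with no intermediate time constraints, the form and uniqueness of the optimal strategy are treated by Khmelnitsky [2] and by Albrecht et al. [3]. Convexity of the cost–time curve on level track is proved in [4]. Necessary conditions for optimal separation are given in [5, 6], and a local convexity argument for two trains is given in [6]. The extension to a fleet with specified active constraints [1] is the closest work to ours. The recent paper [7] concerns a fleet coupled by limits on energy consumption rather than by signals.

Multi-train problems are also solved numerically, for example by pseudo-spectral methods [8]. Convex relaxations have been studied for discretized single-train models with quadratic resistance [9, 10].

We borrow several ideas. Comparing two extremals through an adjoint variable goes back to [2, 3], and on a coast phase the ratio $p$ in Lemma 4 is the usual normalized adjoint. The passage from part (a) to part (b) of Theorem 1 is Everett's argument [11]. The lemma in the Appendix is a variant of the theorem of Arrow, Barankin and Blackwell [12]. The final linear programme in Section 8 is a Dantzig–Wolfe master problem [13].

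## 4 Contribution

The main new step is uniqueness of the strategy of optimal type when the price varies along the track. This does not follow from convexity of the control problem. For instance, the power limit $u\le P/v$ is not a convex constraint on $(v^2,u)$. We show that only the valleys of the price can cause difficulty.

This turns the local conclusion of [1] into a global one, under a test that uses only the driving speeds. It also covers sections with no speedhold phase and runs that reach the line speed. The threshold $\Lambda$ and the treatment of the inequality problem follow from the same uniqueness result.

## 5 Necessary conditions for the priced problem

Along any profile, $A(v)-x$ is non-increasing and $B(v)+x$ is non-decreasing. On an interval, $C(v)+x$ is non-decreasing exactly when $u\ge0$ a.e. The maximum and minimum of two functions that obey the control bounds also obey them. We extend $A^{-1}$, $B^{-1}$ and $C^{-1}$ by the value $\bar V$ for large arguments. On a run $[0,X]$ put $\beta(x)=B^{-1}(X-x)$. The fastest profile is $v^{\max}=\min\{A^{-1}(x),\beta(x)\}$, and its section times are finite.

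Every sequence of profiles has a subsequence for which $v^2$ converges uniformly and $u$ converges weakly-$*$. The limit is a profile. The energy is lower semicontinuous by convexity of $u_+$, and each $T_j$ is lower semicontinuous by Fatou's lemma. Moreover $T_j$ converges if the limit is positive on the closed section $j$. Hence $F$ is lower semicontinuous, and all the finite minima defined in Section 1 for a single train are attained.

The priced cost is a sum over runs, so in this section and the next we consider one run $[0,X]$.

**Lemma 1.** *For any $\mu>0$, every minimizer of $P_\mu$ is of optimal type.*

*Proof.* By (1), $P_\mu=\int[f(x,v)+u_-]\,dx$ with $f=r(v)+\mu/v$. As a function of $v$, $f$ decreases strictly on $(0,V]$ and increases strictly on $[V,\bar V]$. Let $v$ be a minimizer.

**Step 1: the start.** The profile $g=\min\{\min_jV_j,\ A^{-1}(x),\ C^{-1}(X-x)\}$ never brakes, and $g\le V$. Thus $\max\{v,g\}$ is cheaper than $v$ unless $v\ge g$. So $v>0$ on $(0,X)$, and $v$ starts with power.

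**Step 2: braking.** Let $b$ be the first point with $B(v(b))+b=X$. Then $v$ brakes fully on $[b,X]$. For $y<b$ let $\gamma$ be the coasting curve from $(y,v(y))$, extended by zero. Replace $v$ on $[y,X]$ by $\min\{\max\{v,\gamma\},\beta\}$. The new profile is no slower, and it uses no traction where it differs from $v$. It must therefore equal $v$, which gives $v\ge\gamma$ on $[y,b)$. Since $y$ is arbitrary, $u\ge0$ on $(0,b)$.

Suppose that $b=X$. Then $v\le C^{-1}(X-x)$, so by Step 1 the train coasts on some interval $[y,X]$. Replace $v$ there by $\min\{v(\max\{y,x-\varepsilon\}),\beta(x)\}$. This adds at most $\varepsilon r(v(y))$ to the energy and nowhere lowers the speed. As $s\downarrow0$ we have $C(s)\sim s^2/(2r(0))$ and $B(s)\sim s^2/(2K(0)+2r(0))$. So on the last $\varepsilon$ of track the speed rises by at least a fixed factor greater than one. The time saved is at least a constant times $\sqrt\varepsilon$, which contradicts minimality. Hence $b<X$.

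**Step 3: the phases.** Consider the part of section $j$ before $b$. The set where $v=V_j$ is connected, since otherwise a speedhold across the gap would be cheaper.

Where $v<V_j$, the profile must equal, on each short interval, the largest braking-free function with the same end values. That function is power followed by coast. So each component of $\{v<V_j\}$ is power followed by coast, and either part may be absent. In the same way each component of $\{v>V_j\}$ is coast followed by power. There are thus finitely many phases, and $v=V$ on speedholds.

If the phase before $b$ were power or speedhold, we could coast from $b-\varepsilon$ to the braking curve. This saves energy at least $r(0)\varepsilon$ and loses time $O(\varepsilon^2)$. So that phase is coast.

**Step 4: the switching conditions.** Let $[y,z]$ be a power or coast phase, with $y>0$, and let $x\in(y,z]$. Slide the graph over $[y,x]$ to the left by $\varepsilon$. Fill the gap at $x$ with a speedhold. Near $y$, cut the graph and the preceding phase where they cross. They cross within $O(\varepsilon)$ of $y$, because their slopes differ. Each join changes the speed by $O(\varepsilon)$ on an interval of length $O(\varepsilon)$. By (4) the cost changes by
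$$\varepsilon\int_y^x f_v\,v'\,d\xi+o(\varepsilon)=\varepsilon[\Gamma(x)-\Gamma(y)]+o(\varepsilon).$$
Hence $\Gamma(x)\ge\Gamma(y)$. Likewise, for a power or coast phase with $z<b$, sliding the graph over $[x,z]$ to the right gives $\Gamma(x)\ge\Gamma(z)$ for all $x\in[y,z)$ with $x>0$. Also $\Gamma$ is constant on speedholds. So $\Gamma$ takes one value $\Gamma_0$ at all changes of phase in $(0,b)$, and $\Gamma\ge\Gamma_0$ on $(0,b]$.

Finally slide the last coast phase $[y,b]$ by $\varepsilon$, of either sign. Join it at $y$ as before, and join it to the braking curve at the other end. To first order $\int f$ changes by
$$-\varepsilon[\Gamma(b)-\Gamma_0]=-\varepsilon[r(U)-\Gamma_0],\qquad U=v(b).$$
The braking speed moves so that $C(U)-B(U)$ increases by $\varepsilon$. Hence $\int u_-=\int_0^UK\,dB$ changes by $\varepsilon KB'/(C'-B')=\varepsilon r(U)$ to first order. The total change is $\varepsilon\Gamma_0+o(\varepsilon)$, so $\Gamma_0=0$. □

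## 6 Uniqueness of the strategy of optimal type

Along a power or coast phase, (4) gives $d\Gamma/dv=[\psi(v)-\mu]/v^2$. Since $\Gamma\ge0$, with equality at changes of phase, we obtain
$$\mu\ge\psi(v)\ \text{ at the faster end},\qquad \mu\le\psi(v)\ \text{ at the slower end if it lies in }(0,b).\tag{9}$$
Here $\mu$ means the limit from inside the phase. The corresponding limits of $V$ satisfy $V\ge v$ and $V\le v$ respectively.

**Lemma 2.** *A strategy of optimal type has $v(q)=V(q)$ at every anchor $q$.*

*Proof.* Suppose not. Treat the final coast and brake as a single phase. Then $q$ lies in a closed phase on which $v$ is strictly monotone, and on it $d(v(x),v(x'))\ge x'-x$ for $x<x'$.

Let $e$ be the faster end of this phase if $v(q)>V(q)$, and the slower end otherwise. Let $V_e$ be the limit of $V$ at $e$ from inside the phase, or zero if $e$ is a stop. By (9), the interval between $V(q)$ and $V_e$ strictly contains the interval between $v(q)$ and $v(e)$. So $e\ne q$, and the distance $d$ between $V(q)$ and $V_e$, taken in the direction of travel, exceeds $|e-q|$. This contradicts (5) at or near $e$. □

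Call a function *unimodal* if it is non-decreasing and then non-increasing, where either part may be empty. Let $\mu$ be anchored and choose one anchor in each valley. These anchors cut the run into *blocks*, on each of which $\mu$ is unimodal.

**Lemma 3.** *A strategy of optimal type is unimodal on each block.*

*Proof.* Otherwise the block contains part of a coast phase and part of a later power phase, separated by at most a speedhold. Let $s$ be their common lowest speed. By (9), $\mu\le\psi(s)$ at the slower end of the coast phase. The faster end of each part is either the end of its phase or an anchor. By (9) or Lemma 2, $\mu\ge\psi(v)>\psi(s)$ at both of these ends. This contradicts the unimodality of $\mu$. □

The next lemma is the key comparison.

**Lemma 4.** *Let $\mu$ be a positive unimodal step function on $[\xi,z]$. Let $k$ be a positive function of speed with $k/r$ non-increasing. Let $v$ and $w$ be positive, continuous, piecewise $C^1$ and non-increasing, with $v<w$ on $[\xi,z)$. Let $c$ and $c_w$ be continuous, with $c'=-\mu(1/v)'$ and $c_w'=-\mu(1/w)'$. Suppose that*

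(i) *$0\le c\le r(v)$, and on each piece either $v'=-k(v)/v$, or else $c=r(v)$ and $\mu=\psi(v)$;*

(ii) *$w'\ge-k(w)/w$, $\ c_w(\xi)=r(w(\xi))$ and $\mu(\xi+)\ge\psi(w(\xi))$.*

*Then $c_w(z)>c(z)$.*

*Proof.* Put $p=c/r(v)\in[0,1]$ and $D=c_w-p\,r(w)$. Then $D(\xi)\ge0$. Let $\zeta$ be the first point of $[\xi,z)$ at which $\mu(\zeta+)\le p\psi(v)$, or $\zeta=z$ if there is none. By (ii), $\zeta>\xi$.

On $(\xi,\zeta)$ we have $\mu>p\psi(v)$, so the first alternative in (i) holds. Therefore
$$p'=-[\mu-p\psi(v)]\,\frac{k(v)}{r(v)v^3}.$$
Since $-k(w)/w\le w'\le0$ and $\psi(w)\ge\psi(v)$,
$$D'=[\mu-p\psi(w)]\frac{w'}{w^2}-p'r(w)\ \ge\ [\mu-p\psi(v)]\,r(w)\left[\frac{k(v)}{r(v)v^3}-\frac{k(w)}{r(w)w^3}\right]>0.$$
So $D(\zeta)>0$. Put $\Delta=1/v-1/w\ge0$. We have $r(w)-r(v)=\int_v^w\psi(s)s^{-2}\,ds\ge\psi(v)\Delta$, and hence
$$c_w-c=D+p\,[r(w)-r(v)]>p\,\psi(v)\Delta\qquad\text{at }\zeta.$$
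If $\zeta=z$ this proves the lemma.

Otherwise $c_w-c-\mu\Delta$ is positive at $\zeta+$. Also $\mu(\zeta+)\le\psi(v(\zeta))<\mu(\xi+)$, so by unimodality $\mu$ is non-increasing on $(\zeta,z)$. The function $c_w-c-\mu\Delta$ is constant wherever $\mu$ is constant, and it cannot decrease where $\mu$ falls. Thus $c_w(z)-c(z)>\mu(z-)\Delta(z)\ge0$. □

**Lemma 5.** *If $\mu$ is anchored, there is at most one strategy of optimal type.*

*Proof.* Suppose that $v$ and $\tilde v$ are different strategies of optimal type. After exchanging them if necessary, let $(y,z)$ be a maximal interval on which $v<\tilde v$. By Lemma 2 it lies in one block. Both strategies start with power and end with brake, so $0<y<z<X$. On $(y,z)$ we have $B(v)+x<B(\tilde v)+x\le X$, so $v$ does not brake there and $z\le b$.

By Lemma 3 there is $\hat x\in[y,z]$ such that $v$ is non-decreasing on $[y,\hat x]$ and non-increasing on $[\hat x,z]$. Order the modes as brake, coast, speedhold, power. Just after $y$ the mode of $\tilde v$ is strictly higher than that of $v$. Just before $z$ it is strictly lower.

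**Claim A.** *If $\hat x<z$, then $\tilde v$ only coasts or brakes on an interval $(\xi,z)$ with $\xi<\hat x$ or $\xi\le y$.*

Just before $z$ there are two possibilities.

- The profile $v$ holds speed and $\tilde v$ coasts. Then $c(z)=r(v(z))\ge\tilde c(z)$.
- The profile $\tilde v$ brakes. Then $z=b>\tilde b$ and $c(z)=0$.

Put $w(x)=\tilde v(\min\{x,\tilde b\})$ and $c_w(x)=\tilde c(\min\{x,\tilde b\})$. In both cases $c_w(z)\le c(z)$ and $c(z)\ge0$. Let $\xi$ be the start of the coast phase of $\tilde v$ that is in progress just before $\min\{z,\tilde b\}$.

Suppose that $\xi\ge\hat x$ and $\xi>y$. We check the hypotheses of Lemma 4 on $[\xi,z]$ with $k=r$. There $v$ is non-increasing, so $c\ge c(z)\ge0$. Any speedhold of $v$ is at a speed below $\tilde v\le\bar V$, so on it $\mu=\psi(v)$. This gives (i). Condition (ii) follows from $\tilde\Gamma(\xi)=0$ and (9). Lemma 4 now gives $c_w(z)>c(z)$, a contradiction. This proves Claim A.

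**Claim B.** *If $\hat x>y$, then $\tilde v$ uses power on an interval $(y,\xi)$ with $\xi>\hat x$ or $\xi\ge z$.*

Just after $y$, the profile $v$ holds speed and $\tilde v$ uses power. So $\tilde c(y)\le r(v(y))=c(y)$. Let $\xi$ be the end of this power phase, and suppose that $\xi\le\hat x$ and $\xi<z$. Reverse the direction of $x$ on $[y,\xi]$, which preserves the equations for $c$ and $\tilde c$. The hypotheses of Lemma 4 hold as before, with $w=\tilde v$ and $k=H-r$. Here $k/r=H/r-1$ is decreasing. The lemma gives $\tilde c(y)>c(y)$, a contradiction. This proves Claim B.

If $y<\hat x<z$, the two claims disagree near $\hat x$. If $\hat x=y$, then $\tilde v$ coasts or brakes on $(y,z)$ while $v$ does not brake. Their speeds agree at $y$, so $\tilde v\le v$. If $\hat x=z$, then $\tilde v$ uses full power on $(y,z)$. Their speeds agree at $z$, so again $\tilde v\le v$. Each case is impossible. □

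*Proof of Theorem 1.* A minimizer of $P_\mu$ exists, so Lemmas 1 and 5 give the first two assertions of (a). The third follows because a profile $w$ that realizes $\tau$ has $T(w)\le\tau$.

For (b), let profiles $w_i$ realize $h\in\mathcal H$. By (a) and (6),
$$\sum_iE(w_i)+\mu\cdot\tau(h)\ \ge\ \sum_iP_{\mu_i}(w_i)\ \ge\ \sum_iP_{\mu_i}(v_i)\ \ge\ \sum_iE(v_i)+\mu\cdot\tau(h).$$
So $h^*$ is optimal. Equality forces $w_i=v_i$ and $\tau_i(h)=T(v_i)$. □

**Remark 2 (the anchor hypothesis cannot be dropped).** Suppose that $r'(0)>0$, as for the train in [1]. We construct a strategy of optimal type that has a speedhold phase on every section but does not minimize $P_\mu$.

Take a run of three sections. Give the outer sections length $2\Lambda$ and price $\bar\mu=\psi(W)$, where $0<W<\bar V$. Put $\lambda=\varphi'(W)$, $Y=A+C$ and
$$U(s)=\frac{\bar\mu}{\lambda-r(s)},\qquad \ell(s)=Y(U(s))-Y(s).$$
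For $0\le s<W$ we have $s<U(s)<W$. Also $\ell'(0)>0$ and $\ell(W)=0$. So there is a least $s_1>0$ with $\ell(s_1)=\ell(0)=:L$.

First let the middle section have length $L$ and price zero. For $s\in\{0,s_1\}$, consider the profile that coasts from $W$ to $s$ and accelerates back to $W$, passing both signals at speed $U(s)$. Up to a common constant its priced cost is
$$\Phi(s)=r(s)L+\int_s^{U(s)}[r(v)-r(s)]\,dY(v)+\int_{U(s)}^W[r(v)+\bar\mu/v-\lambda]\,dY(v).$$
Differentiation gives $\Phi'(s)=r'(s)[L-\ell(s)]$, which is negative on $(0,s_1)$. So $\Phi(s_1)<\Phi(0)$.

Now give the middle section the price $\psi(V_2)$. Choose its length so that the strategy of Remark 1 holds speed $V_2$ for one second. As $V_2\downarrow0$, this length tends to $L$, and the priced cost, less the same constant, tends to $\Phi(0)$. The profile for $s_1$ can be fitted to the new length by adjusting its lowest speed, and the corresponding limit is $\Phi(s_1)$. It is therefore cheaper when $V_2$ is small. □

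## 7 Convexity of the cost

**Lemma 6.** *For any prices, an inner section of length at least $\Lambda$ contains an anchor. Under the spacing condition all positive prices are therefore anchored.*

*Proof.* Put $a_1=\max\{A(V_j),\,C(\bar V)-C(V_j)\}$ and $a_2=\max\{C(V_j),\,A(\bar V)-A(V_j)\}$. For every $s\in[0,\bar V]$ we have $d(s,V_j)\le a_1$ and $d(V_j,s)\le a_2$. Each of the four possible sums is at most $\Lambda$, so $a_1+a_2\le\Lambda$. Thus $q=x_{j-1}+a_1$ satisfies (5). Finally, every section of a valley is inner. □

For a matrix $M$ with non-negative entries and no zero column, define
$$\mathcal C_M=\{(y,e):\ y\ge MT(v)\text{ and }e\ge E(v)\text{ for some profile }v\text{ with finite times}\}.$$
This set is closed, by the compactness argument of Section 5. Minimizing $\nu\cdot y+e$ over $\mathcal C_M$, where $\nu>0$, amounts to minimizing $P_\mu$ with $\mu=M^{\mathsf T}\nu$. Theorem 1(a) and Lemma 7 in the Appendix give the following fact.

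$$\text{If }M^{\mathsf T}\nu\text{ is anchored for every }\nu>0,\text{ then }\mathcal C_M\text{ is convex.}\tag{10}$$

*Proof of Theorem 2.* Assume the spacing condition. By Lemma 6 and (10), $\mathcal C_I$ is convex. It remains to show that $\mathcal C_I$ is the epigraph of $F$. For this we show that a profile $v$ with $T(v)\le\tau$ can be made to realize $\tau$ at no extra cost.

On a section that is not inner, the train can stand at the stop. On an inner section $j$, let $g_s$ be the maximum of three functions: the constant $s$, the coasting curve that leaves $x_{j-1}$ at speed $v(x_{j-1})$, and the power curve that reaches $x_j$ at speed $v(x_j)$. Both curves are extended by zero. Put $v_s=\min\{v,g_s\}$ on the section.

The end speeds are unchanged and $g_s$ never brakes, so $E(v_s)\le E(v)$ by (1). The time $T_j(v_s)\in(0,\infty]$ is continuous in $s\in[0,\bar V]$, and $v_{\bar V}=v$. Since the section has length at least $\Lambda$, the function $v_0$ vanishes somewhere on it. So either $T_j(v_s)=\tau_j$ for some $s$, or $T_j(v_0)<\tau_j$ and the train can stand. This proves the first assertion.

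For the converse, let section $j$ have length $L<\Lambda$, with $v^{\max}=\bar V$ at both ends, and suppose that $F$ is convex. Some profile with finite times comes to rest in section $j$. By standing for longer we see that the epigraph of $F$ contains a ray in the direction of $\tau_j$. A closed convex set that contains a ray contains the parallel ray from each of its points. Hence $F$ is non-increasing in $\tau_j$ everywhere.

Fix all other section times at their minimum values. This forces $v=v^{\max}$ outside section $j$. Choose $s\in(0,\bar V)$ with $A(s)+C(s)=\Lambda-L$. Coasting to speed $s$ and accelerating back covers the section with energy $\int_s^{\bar V}H\,dA$.

Every profile satisfies $u_+\ge H(v)\,[A(v)]'$ a.e. A profile whose lowest speed on the section is $s'$ therefore uses at least $\int_{s'}^{\bar V}H\,dA$ there. When $\tau_j>L/s$ we must have $s'<s$, so $F$ is strictly larger than at the coast-and-power time. This is a contradiction. □

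*Proof of Theorem 3.* Let $M$ be the matrix of partial sums over $k\le j$. For $\nu>0$ the prices $M^{\mathsf T}\nu$ are positive and decreasing, so they have no valley. By (10), $F^{\rm lead}$ is convex for any placement of the signals. The same argument, with increasing prices, applies to $F^{\rm last}$. Together with Theorem 2 this shows that (8) is convex.

Clearly (8) is at most $J(h)$. Conversely, take $h\in\mathcal H_{\rm sep}$ and profiles that attain (8). Let $\mathfrak T_1$ spend all its spare time at $x_n$, and let $\mathfrak T_m$ spend all its spare time at $x_0$. The signal times of $\mathfrak T_1$ are then no later than those in $h$, and the signal times of $\mathfrak T_m$ are no earlier. So (2) still holds, and the new schedule costs at most (8). □

## 8 A general solution algorithm

Assume the hypotheses of Theorem 4. We now write $v$ for a choice of profiles for the whole fleet, with total energy $E(v)\le\bar E$ and section times $T(v)\in\mathbb R^N$. Put $J_0=\min_{\mathcal H}J$ and
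$$G(\mu)=\min_v[E(v)+\mu\cdot T(v)]-\max_{h\in\mathcal H}\mu\cdot\tau(h).$$
For $\mu>0$ this function is concave and at most $J_0$. If $v$ and $h$ attain the two extrema, then $T(v)-\tau(h)$ is a supergradient.

By Lemmas 1, 2 and 6, the minimizing profile has a known speed at a known point of every inner section. These points and the stops cut each journey into at most $n$ pieces, each containing at most one signal. So $G$ and a supergradient are found by one linear programme and at most $N$ one-signal calculations.

**Step 1.** Put $\eta=\epsilon/(2N\bar T)$, $R=\bar E/\rho$ and $\Pi=[\eta,R]^N$.

**Step 2.** Apply the ellipsoid method to $G$ on $\Pi$ for $t=\lceil2N^2\log(20\sqrt N\kappa^2)\rceil$ iterations. Record the minimizing profiles $v^1,\ldots,v^k$ at the points $\mu^1,\ldots,\mu^k$ where $G$ is evaluated. Put $v^0=v^{\max}$.

**Step 3.** Minimize $\sum_l\theta_lE(v^l)$ over $h\in\mathcal H$ and $\theta\ge0$, subject to $\sum_l\theta_l=1$ and $\sum_l\theta_lT(v^l)\le\tau(h)$. Return $h$.

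*Proof of Theorem 4.* (a) By Theorem 2, every feasible point in Step 3 satisfies $J(h)\le\sum_l\theta_lE(v^l)$. It is enough to exhibit a feasible point with value at most $J_0+\epsilon$.

We use the following standard bound [14, Theorem 2.4]. For a concave function of absolute value at most $Q$ on a cube in $\mathbb R^N$, the best value found by $t\ge N^2\log N$ ellipsoid iterations is within $2Q\sqrt N\exp(-t/2N^2)$ of the maximum.

Define $G_k$ as for $G$, but with the minimum restricted to $v^1,\ldots,v^k$. At each $\mu^l$ the function $G_k$ has the same value as $G$ and admits the same supergradient. So Step 2 is also a valid run of the method on $G_k$.

We have $RN\bar T=\kappa\epsilon\ge\bar E$ and $R/\eta=2\kappa$. Comparison with $v^0$ gives $\eta\|T(v^l)\|_1\le\bar E+RN\bar T\le2\kappa\epsilon$. It follows that $|G_k|\le5\kappa^2\epsilon$ on $\Pi$. The bound above now gives $\max_\Pi G_k\le J_0+\epsilon/2$.

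By the minimax theorem there are $h\in\mathcal H$ and a convex combination $(\bar t,\bar e)$ of the points $(T(v^l),E(v^l))$ such that
$$\bar e+\max_{\mu\in\Pi}\mu\cdot(\bar t-\tau(h))\le J_0+\epsilon/2.$$
Put $\chi=\|(\bar t-\tau(h))_+\|_1$. The maximum is at least $R\chi-\eta N\bar T$, so $\bar e+R\chi\le J_0+\epsilon$.

Now put $\omega=\chi/(\chi+\rho)$ and $h'=(1-\omega)h+\omega h^\circ\in\mathcal H$. Since $(1-\omega)\chi=\omega\rho$,
$$(1-\omega)\bar t+\omega T(v^0)\le\tau(h').$$
This is a feasible point in Step 3. Its value is at most $\bar e+\omega\bar E\le\bar e+R\chi\le J_0+\epsilon$.

(b) Let $h^*$ be optimal, with profiles $v$, and put $\tau^*=\tau(h^*)$. Write $F=\sum_iF_i$. This function is convex and is finite near $\tau(h^\circ)$. By the optimality condition for convex programmes [15, Theorem 27.4], there is $\mu$ that satisfies (6) and has $-\mu\in\partial F(\tau^*)$.

Apply the construction of $v_s$ in Section 7 to any train and section. The section is longer than $\Lambda$, so $g_0$ vanishes on an interval, whereas $v$ does not. Hence for small $s>0$ the profile $v_s$ has finite times and strictly less energy than $v$. Thus $F$ can be strictly reduced by increasing any one section time, and so $\mu>0$.

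For any profiles $w$ with finite times,
$$E(v)+\mu\cdot T(v)\le F(\tau^*)+\mu\cdot\tau^*\le F(T(w))+\mu\cdot T(w)\le E(w)+\mu\cdot T(w).$$
Taking $w=v$ shows that $T(v)=\tau^*$. The same inequality shows that each $v_i$ minimizes its priced cost, so it is of optimal type by Lemma 1. The prices are anchored by Lemma 6. □

## 9 Case study

The train used in [1] for the Glasgow to Edinburgh service has, in SI units,
$$H(v)=\min\{0.84,\ 9.1/v\},\qquad r(v)=0.12+0.0001v+0.00004v^2.$$
With a line speed of $30\ \mathrm{m\,s^{-1}}$ the critical length $\Lambda$ is about $4.9$ km. The spacing condition is therefore demanding. The anchor test is much weaker, and we apply it to the line with no speed limit.

In Case Studies 3 and 4 of [1] the only valley is the $7340$ m section from Polmont to Linlithgow, for trains $\mathfrak T_1$ and $\mathfrak T_3$. It lies in the run from Falkirk High to Haymarket. Suppose that the driving speeds on this run satisfy
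$$12\le V_6<V_5\le25,\qquad V_6<V_7=V_8\le39.\tag{11}$$
Let $q$ be the point $1900$ m beyond Polmont. Then
$$d(V_5,V_6)\le\frac{25^2-12^2}{2r(12)}<1900,\qquad d(V_6,V_7)\le\int_{12}^{39}\frac{v^2\,dv}{9.1-\varphi(v)}<5400.$$
The second bound comes from the trapezoidal rule with step $3$, which gives $5362$ and overestimates the integral of a convex function. Also $A(25)<1500$ and $C(25)<2700$, so (5) holds at the two stops. Hence $q$ is an anchor.

The four triples $(V_5,V_6,V_7)$ reported in [1] are $(22.90,15.97,34.53)$, $(23.06,15.14,37.75)$, $(23.49,15.95,34.48)$ and $(24.47,14.83,38.89)$. All of them satisfy (11). By Theorem 1, the strategies of optimal type with the reported speeds are the unique cheapest ways to achieve their signal times.

The timetables printed in [1] are not stationary points, so we do not claim that they are optimal. However, a stationary point with the same valleys and with speeds satisfying (11) is the global optimum of the problem posed there. If its multipliers are non-negative, it remains optimal when the separation equalities are relaxed to inequalities.

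## 10 Conclusions

On level track, the first-order conditions certify a unique global optimum for any number of trains, provided every valley of the prices contains an anchor. The length $\Lambda$ is the sharp threshold for convexity of the cost of a train that can reach line speed. When every train meets the spacing condition and the timetable has some slack, the inequality problem can be solved to any accuracy with no search over active sets.

We have not treated gradients, or given an efficient algorithm when inner sections are shorter than $\Lambda$. In that case Theorem 3 still applies to two trains, and Theorem 1 still certifies any schedule that passes its test. Remark 2 shows that the first-order conditions alone cannot be relied upon when a valley is short.

## Appendix: Mathematical background

**Lemma 7.** *Let $\mathcal C\subset\mathbb R^k_{\ge0}$ be non-empty and closed, with $\mathcal C+\mathbb R^k_{\ge0}=\mathcal C$. If every linear functional with positive coefficients has a unique minimizer on $\mathcal C$, then $\mathcal C$ is convex.*

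*Proof.* Let $\mathcal K$ be the closed convex hull of $\mathcal C$. Let $\ell$ be such a functional, with minimizer $y^*$, and let $\varepsilon>0$. On the closed set $\{y\in\mathcal C:|y-y^*|\ge\varepsilon\}$ the ratio $\ell(y-y^*)/|y-y^*|$ is continuous and positive. It is also bounded away from zero at infinity. So for some $Q>0$,
$$|y-y^*|\le\varepsilon+Q\,\ell(y-y^*)\qquad(y\in\mathcal C).$$
This inequality defines a closed convex set, so it holds on $\mathcal K$. Since $\varepsilon$ is arbitrary, $y^*$ is also the unique minimizer of $\ell$ on $\mathcal K$.

Now let $z\in\mathcal K$ and $t>0$. Let $y^t$ minimize $\sum_l\exp[t(y_l-z_l)]$ over $\mathcal K$. Then $y^t$ also minimizes over $\mathcal K$ the linear functional given by the gradient at $y^t$, which has positive coefficients. So $y^t\in\mathcal C$. Comparison with $z$ gives $y^t_l\le z_l+(\log k)/t$ for each $l$. Hence $z+t^{-1}(\log k)\mathbf 1\in\mathcal C$. Letting $t\to\infty$ gives $z\in\mathcal C$. □
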